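# What the root-mean-square test of Hardy–Weinberg equilibrium misses

Claude

*Autonomous unpublished manuscript*

## Abstract

The root-mean-square statistic and the classic goodness-of-fit statistics have been proposed as complementary tests of Hardy–Weinberg equilibrium. We ask which combinations of them leave no gap. We fix a level and a target power, combine fully conditional p-values by a Bonferroni correction, and allow any number of alleles. Suppose that a deviation can be detected from $n$ individuals by some test that may be tailored to the population, but that ignores the names of alleles carried by only one individual. We prove that the root-mean-square statistic and the number of homozygotes together detect it from order $n^4/\log^2 n$ individuals, and that this order is sharp in the worst case.

Among these two statistics, the negative log-likelihood and the power divergences of index $\lambda>-1$, a finite combination has a guarantee depending on $n$ alone if and only if it contains the root-mean-square together with the homozygote count, the negative log-likelihood, or a divergence with $\lambda<0$. The best guarantee that any test can give against the same benchmark has order $n^2$.

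**Some Key Words:** Competitive testing; Exact tests; Hardy–Weinberg equilibrium; Homozygosity; Power divergence; Rare alleles; Root-mean-square.

**Short title:** Complements to the root-mean-square test

## 1 Introduction

Exact tests of Hardy–Weinberg equilibrium (HWE) go back to Levene (1949), and the Monte Carlo method of Guo and Thompson (1992) made them practical for genes with many alleles. Any statistic can now be calibrated exactly, so the choice among statistics is a question of power. Building on Perkins, Tygert and Ward (2011), Ward and Carroll (2014) showed that the classic statistics can overlook a gross deviation that the root-mean-square finds easily. Their simulations of inbreeding favored the classic statistics. They concluded that the two kinds of statistic are complementary, and recommended using both.

In this article we ask whether an easily detectable deviation can still escape when both are used. We fix a level and a target power, and work with fully conditional p-values. Our benchmark is the sample size $n$ needed by the best test designed for the population at hand, among tests that ignore the names of alleles seen in only one individual. A combination of statistics leaves no gap if the sample size it needs is bounded in terms of $n$, whatever the number of alleles.

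The answer depends on which classic statistic is chosen. The root-mean-square has a single blind spot, an excess of homozygotes spread over very many rare alleles. Pearson's statistic and the log-likelihood-ratio do not remove it, even jointly. The Hellinger distance does, as do the negative log-likelihood and the plain count of homozygotes. For the last of these we find the exact worst-case order of the sample size, $n^4/\log^2 n$. We also show that the best order available to any test is $n^2$.

Comparison with a tailored test is due to Acharya et al. (2011, 2012). For the two-sample problem, with a benchmark invariant under all relabelings, they obtained upper and lower exponents $3/2$ and $7/6$. Blanc, Canonne and Waingarten (2025) obtained a polylogarithmic overhead for testing uniformity. In a different direction, Berrett, Kontoyiannis and Samworth (2021) and Kim, Balakrishnan and Wasserman (2022) proved dimension-free power bounds for Euclidean permutation tests of independence. Those bounds assume that the alternative is separated from the null in Euclidean distance. Our main task is to deduce a separation from the bare fact that some test succeeds. We know of no earlier result of this kind for HWE.

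Section 2 fixes notation, and Section 3 defines the tests and the benchmark. Section 4 presents three populations that are hard for the usual statistics. The theorems are stated in Section 5 and discussed in Section 6. Pseudocode and all proofs are in the **Supplementary Material**.

## 2 Deviations from equilibrium: set-up and motivation

The alleles are $A_1,A_2,\dots$, and we list the two alleles of an individual in random order. A *population* is then a symmetric probability matrix $P=(P_{jk})$ with finite support of any size. Its allele proportions are $\theta_j=\sum_kP_{jk}$. The equilibrium population with these proportions is $Q_{jk}=\theta_j\theta_k$, and HWE means that $\Delta=P-Q$ vanishes. We use two summaries of $\Delta$:
$$
d=\Big(\sum_{j,k}\Delta_{jk}^2\Big)^{1/2},\qquad \tau=\sum_j\Delta_{jj}.
$$
The first measures absolute discrepancy, and the second is the excess of homozygotes. With many alleles, $d$ can be tiny while $\tau$ is not.

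A sample consists of $N$ independent individuals. Write $N_{jk}$, $j\le k$, for its genotype counts, $N_j$ for its allele counts, and $\hat\theta_j=N_j/(2N)$. The model counts are $M_{jk}=(2-\delta_{jk})N_jN_k/(4N)$. An allele is a *singleton* if $N_j=1$ and a *doubleton* if $N_j=2$.

## 3 Testing Hardy–Weinberg equilibrium

### 3.1 The statistics

All sums below run over genotypes formed from observed alleles. Up to a factor that does not affect the p-value, the root-mean-square statistic is
$$
F=\Big\{\sum (N_{jk}-M_{jk})^2\Big\}^{1/2}.
$$
The homozygote count is $U=\sum_jN_{jj}$. The negative log-likelihood is
$$
L=-\log\Big\{N!\prod (M_{jk}/N)^{N_{jk}}/N_{jk}!\Big\}.
$$
The power divergences of Cressie and Read (1984) are
$$
I_\lambda=\frac{2(W_\lambda-N)}{\lambda(\lambda+1)},\qquad W_\lambda=\sum N_{jk}^{1+\lambda}M_{jk}^{-\lambda},\qquad \lambda>-1,
$$
with $I_0$ defined by continuity. Pearson's $X^2$, the log-likelihood-ratio $G^2$ and the Hellinger distance $H^2$ are $I_1$, $I_0$ and $I_{-1/2}$.

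A star will denote the *re-paired sample*, obtained by permuting the $2N$ observed gene copies uniformly at random. The fully conditional p-value of a statistic $T$ is $p_T=\mathrm{pr}^*(T^*\ge T)$, where $\mathrm{pr}^*$ is conditional on the data.

Throughout, we fix a level $\alpha$ and a target power $\beta$ with $0<\alpha<\beta<1$. For a finite set $\mathcal T$ of statistics, the *combined test* rejects if $\min_{T\in\mathcal T}p_T\le\alpha/|\mathcal T|$.

### 3.2 The price of an omnibus test

A test, possibly randomized, has level $\alpha$ if it rejects with probability at most $\alpha$ in every equilibrium population. Call it *anonymous* if its rejection probability is unchanged whenever an allele carried by only one sampled individual is given a new name that is absent from the sample. All the tests above are anonymous. An anonymous test is free to use the name of any allele that two individuals share.

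Let $n^*(P)$ be the least sample size at which some anonymous level-$\alpha$ test has power at least $\beta$ against $P$. This test may depend on $P$.

An *omnibus test* $\phi$ consists of one level-$\alpha$ test for each sample size. Let $N_\phi(P)$ be the least sample size at which its power against $P$ is at least $\beta$. The *price* of $\phi$ is
$$
\Pi_\phi(n)=\sup\{N_\phi(P):n^*(P)\le n\}.
$$
We write $\Pi_{\mathcal T}$ for the price of a combined test. Some restriction on the benchmark is needed, since without one every omnibus test has infinite price; see the end of Section S.6.

## 4 Three hard populations

The explanations in this section are informal. The properties that we need are proved in the Supplementary Material.

### 4.1 Example 1: a common allele

Take one common allele and $R$ rare alleles, with
$$
P_{11}=1-2q,\qquad P_{1j}=P_{j1}=q/R\quad(2\le j\le R+1).
$$
For $q=1/3$ this is the population version of the Common Allele data set of Ward and Carroll. No individual carries two rare alleles. Re-pairing creates such individuals, and they raise the classic statistics. On the other hand $d\ge q^2$, so $F$ detects the deviation for every $R$.

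### 4.2 Example 2: rare homozygotes

Take $\theta_1=1-q$ and $\theta_j=q/R$ for $2\le j\le R+1$. For $0<t\le q^2$, put
$$
\Delta_{jk}=t\,(\delta_{jk}/R-1/R^2)\quad(2\le j,k\le R+1),
$$
with all other entries zero. As $R\to\infty$, we have $\tau\to t$ and $d\to0$.

One might expect Pearson's statistic to succeed here. However, a homozygote for a doubleton adds $N$ to $W_1$, whereas a heterozygote for two singletons adds $2N$. When singletons are plentiful, rare homozygotes can therefore lower $X^2$.

### 4.3 Example 3: three scales

For large $n$, put $q=n^{-2/3}$ and $r=\lfloor n/(4\log n)\rfloor$, and use the following alleles.

| Class | Number of alleles | Proportion of each |
|---|---|---|
| Common ($A_1$) | $1$ | $1/2$ |
| Intermediate | $r$ | $(1/2-q)/r$ |
| Rare | $n$ | $q/n$ |

Let $u$ be the uniform distribution on the rare alleles minus the uniform distribution on the intermediate alleles. Put $\Delta=\varepsilon uu^{\mathsf T}$ with $\varepsilon=a/n$, where $a$ is a constant satisfying $e^{-a}<1-\beta$. For large $n$ we have $\varepsilon\le q(1/2-q)$, so $P$ is nonnegative, and
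$$
d=\tau=\varepsilon(1/r+1/n)\asymp (\log n)/n^2 .
$$
A sample of size $n$ is likely to contain an individual made of two singletons, which would be unlikely under HWE. The intermediate alleles are frequent enough to produce few singletons, and numerous enough to keep $d$ small.

## 5 A worst-case power analysis

Constants $c,C>0$ depend only on $\alpha$ and $\beta$.

**Theorem 1.** *For all sufficiently large $n$,*
$$
c\,\frac{n^4}{\log^2n}\le \Pi_{\{F,U\}}(n)\le C\,\frac{n^4}{\log^2n}.
$$
*Moreover, if $n\ge2$ and $n^*(P)\le n$, the combined test has power at least $\beta$ against $P$ at every sample size $N\ge Cn^4/\log^2n$.*

**Theorem 2.** *Let $\mathcal T$ be a nonempty finite subset of $\{F,U,L\}\cup\{I_\lambda:\lambda>-1\}$. Then $\Pi_{\mathcal T}(n)$ is finite for every $n$ if and only if*

1. *$\mathcal T$ contains $F$, and*
2. *$\mathcal T$ contains $U$, or $L$, or some $I_\lambda$ with $\lambda<0$.*

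Among the five statistics studied by Ward and Carroll, the minimal combinations that leave no gap are thus $\{F,H^2\}$ and $\{F,L\}$.

**Theorem 3.** *Every omnibus test satisfies $\Pi_\phi(n)\ge cn^2$ for all sufficiently large $n$. The pooled test of Algorithm 1, with suitable constants, has level $\alpha$ and satisfies $\Pi_\phi(n)\le Cn^2$ for all $n$.*

All the upper bounds come from one fact about pooling. For a finite set $S$ of alleles, let $\mathcal C(S)$ be the partition of ordered allele pairs into

- the *product cells* $\{j\}\times\{k\}$, $\{j\}\times S^c$ and $S^c\times\{j\}$, for $j,k\in S$;
- the cell $e_{\rm hom}=\{(j,j):j\notin S\}$;
- the cell $e_{\rm het}=\{(j,k):j,k\notin S,\ j\ne k\}$.

With $0/0=0$, define
$$
h(S)=\sum_{e\in\mathcal C(S)}\frac{\Delta(e)^2}{P(e)+Q(e)}\le2 .
$$
A *pilot set of order $n$* is the set of alleles found in $2n$ individuals from $P$ and $2n$ individuals from $Q$, all independent.

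**Proposition 1.** *If $n^*(P)\le n$ and $S$ is a pilot set of order $n$, then $E\,h(S)\ge\gamma/n$, where $\gamma=(\beta-\alpha)^2/2$.*

Its consequence below is the precise sense in which $F$ has only one blind spot.

**Proposition 2.** *If $n\ge2$ and $n^*(P)\le n$, then $d\ge c(\log n)/n^2$ or $\tau\ge c/n$.*

## 6 Concluding remarks

Theorem 2 supports the advice to report the root-mean-square p-value together with a second one, and it identifies the suitable partners. The homozygote count is the simplest. The negative log-likelihood also qualifies, although it has been criticized on other grounds (Engels, 2009). No finite collection of the other statistics considered here can replace the root-mean-square.

These are worst-case results for fully conditional p-values, and they do not rank the tests in any given population. For the pairs $\{F,L\}$ and $\{F,I_\lambda\}$ with $\lambda<0$, we prove that the target power is reached at some bounded sample size. We do not obtain a rate, or show that the power stays above the target afterwards. Algorithm 1 is designed for its rate, and its constants have not been tuned for practice.

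Theorems 1 and 2 remain true if the benchmark must ignore all allele names, because the benchmark tests in their lower bounds do so. The lower bound of Theorem 3 uses the names of shared alleles, and we do not claim it for that narrower benchmark.

---

# Supplementary Material

We write $x\lesssim y$ for $x\le Cy$, and $\|\cdot\|$ for the Euclidean norm. We use the Efron–Stein inequality in the following form: a function of $k$ independent variables that changes by at most $b$ when one variable changes has variance at most $kb^2/2$.

## S.1 Pseudocode for the pooled test

A *synthetic individual* consists of the first alleles of two sampled individuals, and so has law $Q$. This device and the use of a pilot sample appear in Diakonikolas and Kane (2016). The weights adapt the tests of Acharya, Daskalakis and Kamath (2015) and Daskalakis, Kamath and Wright (2018).

> **Algorithm 1: The pooled test**
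>
> **Input:** $N$ individuals, an integer $A\ge1$ and a constant $b>0$.
>
> 1. Put $n=\lfloor\{N/(14A)\}^{1/2}\rfloor$ and $m=An^2$. If $n=0$, accept. Steps 2–4 use disjoint groups of individuals, $14m$ in all.
> 2. Draw independent pilot sets $S_1,\dots,S_{An}$ of order $n$.
> 3. Form $m$ synthetic individuals. For a set $e$ of pairs, let $\tilde Q(e)=(1+\text{number falling in }e)/m$. Give a product cell $I\times I'$ the weight $w=\tilde Q(I\times\mathbb N)\,\tilde Q(\mathbb N\times I')+n^{-3}$. Give each of the other two cells $e$ the weight $w=\tilde Q(e)+n^{-3}$.
> 4. Form independent estimates $\hat\Delta_1,\hat\Delta_2$. Each is the empirical law of $m$ individuals minus that of $m$ synthetic individuals.
> 5. Reject if
> $$Z=\frac1{An}\sum_{i=1}^{An}\ \sum_{e\in\mathcal C(S_i)}\frac{\hat\Delta_1(e)\hat\Delta_2(e)}{w(e)}\ \ge\ \frac bn .$$

## S.2 Proof of Proposition 1

The idea is that an anonymous test sees each individual only through the pooling defined by the others. We first average the test so that no individual has much influence.

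By discarding surplus individuals, we obtain an anonymous level-$\alpha$ test $\phi$ on exactly $n$ individuals with $E_P\phi\ge\beta$. We may symmetrize it in its arguments. Let $\psi(X_1,\dots,X_{2n})$ be the average of $\phi$ over all subsamples of size $n$.

Under any i.i.d. law, let $\sigma_k^2$ be the variance of a term of order $k$ in the Hoeffding decomposition of $\phi$. Then $\sum_{k\ge1}\binom nk\sigma_k^2\le1/4$. The corresponding terms of $\psi$ are multiplied by $a_k=\binom nk/\binom{2n}k\le2^{-k}$. Hence
$$
E\operatorname{var}(\psi\mid X_2,\dots,X_{2n})=\sum_k\binom{2n-1}{k-1}a_k^2\sigma_k^2=\sum_k\frac{ka_k}{2n}\binom nk\sigma_k^2\le\frac1{16n}.\tag{S.1}
$$

Now let the $X_i$ have law $P_t=Q+t\Delta$, $0<t<1$. Generate $X_i$ by tossing a coin to choose between the $i$th $P$-individual and the $i$th $Q$-individual of the pilot sample. All alleles of $X_2,\dots,X_{2n}$ then lie in $S$. By anonymity, $x\mapsto\psi(x,X_2,\dots,X_{2n})$ takes a constant value $\psi_e$ on each cell $e\in\mathcal C(S)$. Put $\bar\psi=\sum_eP_t(e)\psi_e$. Since $\sum_e\Delta(e)=0$,
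$$
\frac{\partial}{\partial t}E_{P_t}\psi=2n\,E\sum_e\Delta(e)(\psi_e-\bar\psi).
$$
We have $P_t\ge\min(t,1-t)(P+Q)$. By Cauchy–Schwarz and (S.1), the derivative is therefore at most
$$
\frac12\Big\{\frac{nE\,h(S)}{\min(t,1-t)}\Big\}^{1/2}.
$$
Integration gives $\beta-\alpha\le\{2nE\,h(S)\}^{1/2}$. ∎

## S.3 Proof of Proposition 2

We show that a pilot set of order $n\ge2$ satisfies
$$
E\,h(S)\lesssim n^{5/2}d^2+\frac{nd}{\log n}+|\tau|.\tag{S.2}
$$
The logarithm arises because a pilot set either has few alleles or leaves a sizeable mass unobserved.

**1. A crude bound.** The rows of $\Delta$ sum to zero, so
$$
\Delta(\{j\}\times S^c)=-\sum_{k\in S}\Delta_{jk},\qquad 
\Delta(e_{\rm hom})=\tau-\sum_{j\in S}\Delta_{jj},\qquad
\Delta(e_{\rm het})=\Delta(S\times S)-\Delta(e_{\rm hom}).
$$
Each cell contributes at most $|\Delta(e)|$ to $h(S)$, and $\sum_{j,k\in S}|\Delta_{jk}|\le|S|d$. Thus
$$
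h(S)\le6|S|d+2|\tau|,\qquad |S|\le8n.\tag{S.3}
$$
This proves (S.2) for bounded $n$, so assume that $n$ is large.

Call $A_j$ *light* if $\theta_j\le t=(\log n)/(100n)$, and let $\rho$ be the total proportion of light alleles. If $\rho\le1/\log n$, then $E|S|\le1/t+8n\rho\lesssim n/\log n$, and (S.3) again suffices. Assume from now on that $\rho>1/\log n$.

**2. The unobserved mass.** Let $\nu$ be the total proportion of light alleles outside $S$. Then
$$
E\nu\ge\rho(1-2t)^{4n}\ge n^{-0.16}/\log n\ge2n^{-1/4}.
$$
The Efron–Stein inequality gives $\operatorname{var}\nu\le8nt^2$. Hence $\mathrm{pr}(\nu<n^{-1/4})\lesssim n^{-1/2}\log^2n\lesssim1/\log n$. By (S.3), this event contributes $O(nd/\log n+|\tau|)$ to $E\,h(S)$.

**3. The cells when $\nu\ge n^{-1/4}$.** For $j\ne k$, the two alleles enter $S$ through the same individual or through different ones. Therefore
$$
\mathrm{pr}(j,k\in S)\le4n(P_{jk}+Q_{jk})+64n^2\theta_j\theta_k\le68n^2(P_{jk}+Q_{jk}).
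$$
The off-diagonal cells of $S\times S$ thus contribute at most $68n^2d^2$ in expectation. The diagonal cells and $e_{\rm hom}$ contribute at most $2(8n)^{1/2}d+|\tau|$.

Since $Q(\{j\}\times S^c)\ge\theta_j\nu$, the remaining product cells contribute at most
$$
16n^{5/4}\sum_{j\in S}\theta_j^{-1}\sum_k\Delta_{jk}^2 .
$$
As $\mathrm{pr}(j\in S)\le8n\theta_j$, this has expectation at most $128n^{9/4}d^2$.

Finally, $Q(e_{\rm het})\ge\nu^2-t\nu\ge\nu^2/2$. If $|\Delta(e_{\rm hom})|\ge|\Delta(S\times S)|$, the cell $e_{\rm het}$ contributes at most $2|\Delta(e_{\rm hom})|$. Otherwise it contributes at most $8\Delta(S\times S)^2/\nu^2\lesssim n^{5/2}d^2$. This proves (S.2).

**4. Conclusion.** By Proposition 1 and (S.2), either $d\gtrsim(\log n)/n^2$ or $|\tau|\gtrsim1/n$. It remains to treat negative $\tau$. For every $x>0$,
$$
-\tau\le\sum_{\theta_j\le x}\theta_j^2+\sum_{\theta_j>x}|\Delta_{jj}|\le x+d/\sqrt x .
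$$
Taking $x=d^{2/3}$ shows that $-\tau\gtrsim1/n$ forces $d\gtrsim n^{-3/2}\gtrsim(\log n)/n^2$. ∎

## S.4 Proof of Theorem 1

We need two standard facts. The first is a simple bound of the kind found in the work on Euclidean permutation tests cited in Section 1.

**Lemma 1.** *If $d>0$, then $E\,p_F\lesssim1/(Nd^2)$. If $\tau>0$, then $E\,p_U\lesssim1/(N\tau^2)$.*

*Proof.* We may assume $N\ge2$. For $F$, let $\xi(x)$ be the unit vector indexed by the genotype of $x$. For $U$, let it be the indicator that $x$ is homozygous. With $\hat Q=\hat\theta\hat\theta^{\mathsf T}$, put $D=N^{-1}\sum_i\xi(X_i)-E_{\hat Q}\xi$. In the two cases, $F=N\|D\|$ and $U=ND+\sum_jM_{jj}$.

The quantity $D_0=E_P\xi-E_Q\xi$ has norm at least $d$ in the first case, and equals $\tau$ in the second. In both cases $\|E_{\hat Q}\xi-E_Q\xi\|\le3\|\hat\theta-\theta\|$. As $E\|\hat\theta-\theta\|^2\le1/N$, we get $E\|D-D_0\|^2\lesssim1/N$.

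In the re-paired sample, $\eta_i=\xi(X_i^*)-E_{\hat Q}\xi$ has norm at most $2$. The mean of $\langle\eta_1,\eta_2\rangle$ would be zero if its four gene copies were drawn with replacement. Drawing them without replacement changes their law by at most $3/N$ in total variation. Hence $E\|D^*\|^2\le28/N$. Apply Chebyshev's inequality to
$$
E\,p_T\le\mathrm{pr}(\|D^*\|\ge\|D_0\|/2)+\mathrm{pr}(\|D-D_0\|\ge\|D_0\|/2).\qquad∎
$$

Put $Y=(N_{11}-M_{11})/\sqrt N$. The second fact is the classical normal limit for two alleles (Levene, 1949). If $2N$ gene copies are paired uniformly at random and $N_1/(2N)\to\theta_1\in(0,1)$, then $Y$ converges in law to $\mathcal N\{0,\theta_1^2(1-\theta_1)^2\}$.

**Lemma 2.** *Consider a sequence of models with $N\to\infty$, in which the $2N$ gene copies equal $A_1$ independently with a fixed probability $\theta_1\in(0,1)$. Let $g(y)=y$ or $g(y)=y^2+\text{constant}$. If $T=g(Y)+o_p(1)$ and $T^*=g(Y^*)+o_p(1)$, then $p_T$ is asymptotically uniform.*

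*Proof.* The law of $g(Y)$ converges to a continuous limit, and the conditional law of $g(Y^*)$ converges in probability to the same limit. By Markov's inequality, the remainder in $T^*$ is also conditionally negligible. So $p_T$ is the survival function of the limit evaluated at $g(Y)$, plus $o_p(1)$. ∎

**1. The upper bound.** This follows from Proposition 2, Lemma 1 and the inequality $\mathrm{pr}(p_T>\alpha/2)\le2E\,p_T/\alpha$.

For the lower bound, let $P$ be the population of Example 3.

**2. We have $n^*(P)\le n$ for large $n$.** Let $s$ be the number of singletons in a sample of size $n$. Reject if $\binom s2\le(2n-1)\alpha$ and some individual carries two singletons. Under HWE, given the allele counts, the expected number of such individuals is $\binom s2/(2n-1)$. The test therefore has level $\alpha$.

Under $P$, every allele that is not rare has proportion at least $(\log n)/n$. Hence
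$$
Es\le2nq+2n\{1-(\log n)/n\}^{n-1}=O(n^{1/3}),
$$
and the first condition holds with probability tending to one. Some individual has two rare copies with probability at least $1-(1-\varepsilon)^n\ge1-e^{-a}>\beta$. There are $O_p(n^{1/3})$ rare copies, and given their positions their names are independent and uniform over $n$ alleles. With probability tending to one they are all singletons, which proves the claim.

**3. Expansions of $F$ and $U$.** Suppose that the lower bound is false. Along a subsequence of $n$, the combined test then has power at least $\beta$ against $P$ at a sample size $N$ with $Nd^2=N\tau^2\to0$. The total variation distance between $P$ and $Q$ is $2\varepsilon$, so $2N\varepsilon\ge\beta-\alpha$ and $N\to\infty$. We claim that, under sampling from either $P$ or $Q$,
$$
F^2/N=Y^2+\tfrac12+o_p(1),\qquad \Big(U-\sum_jM_{jj}\Big)\Big/\sqrt N=Y+o_p(1).\tag{S.4}
$$

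Let $\theta'$ and $\hat\theta'$ omit the first coordinate. Then $\|\theta'\|\to0$ and $\|\hat\theta-\theta\|=O_p(N^{-1/2})$. Define a vector $\zeta_i$, indexed by the genotypes other than $\{A_1,A_1\}$, as follows. Start from the indicator of the genotype of individual $i$. For each copy of an allele $A_j$, $j>1$, that it carries, subtract $1/2$ from coordinate $\{A_1,A_j\}$.

On these coordinates, the vector $(N_{jk}-M_{jk})$ differs from $\sum_i(\zeta_i-E_Q\zeta_i)$ by a vector of norm
$$
O\{N\|\hat\theta-\theta\|(\|\theta'\|+\|\hat\theta'\|)\}=o_p(\sqrt N).
$$
Also $N\|E_P\zeta_1-E_Q\zeta_1\|\le\sqrt2Nd=o(\sqrt N)$. We may therefore center the $\zeta_i$ under the sampling law.

The bounded variable $\langle\zeta_1,\zeta_2\rangle$ vanishes unless the two individuals share an allele other than $A_1$. That event has probability at most $4\|\theta'\|^2\to0$. Hence $\|E\zeta_1\|\to0$, and the sum of the off-diagonal terms in $N^{-1}\|\sum_i(\zeta_i-E\zeta_i)\|^2$ has mean zero and variance at most $2E\langle\zeta_1,\zeta_2\rangle^2\to0$. The sum of the diagonal terms converges in probability to
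$$
\lim E\|\zeta_1\|^2=\tfrac12\cdot\tfrac14+\tfrac14\cdot\tfrac32=\tfrac12 .
$$
This proves the first expansion.

For the second, $\sum_{j>1}N_{jj}$ has mean $N(\|\theta'\|^2+\tau)$ under $P$, mean $N\|\theta'\|^2$ under $Q$, and variance $o(N)$ under both. Moreover $N\tau=o(\sqrt N)$ and $\sum_{j>1}M_{jj}=N\|\theta'\|^2+o_p(\sqrt N)$. This proves (S.4).

**4. The re-paired sample.** Write $P_{jk}=\theta_j\theta_k(1+\rho f_jf_k)$, where $\sum\theta_jf_j=0$, $\sum\theta_jf_j^2=1$ and
$$
\rho=\varepsilon\{1/q+1/(1/2-q)\}\to0 .
$$
Relative to $2N$ independent draws from $\theta$, the re-paired sample has density
$$
\sum_{k=0}^N\rho^k\,\frac{\binom Nk}{\binom{2N}{2k}}\sum_{|J|=2k}\ \prod_{i\in J}f_{x_i},
$$
where $J$ ranges over subsets of the $2N$ positions. The products are orthonormal and $\binom Nk^2\le\binom{2N}{2k}$. The chi-square divergence is thus at most $\sum_{k\ge1}\rho^{2k}\to0$.

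It follows that (S.4) also holds for the re-paired sample. By Lemma 2, both $p_F$ and $p_U$ are asymptotically uniform. The power is then at most $\alpha+o(1)$, a contradiction. ∎

## S.5 Proof of Theorem 2

Up to terms that depend only on the allele counts,
$$
L=\sum\log N_{jk}!+U\log2,\qquad G^2/2=\sum N_{jk}\log N_{jk}+U\log2.\tag{S.5}
$$

We use limiting models of the paintbox type (Kingman, 1978; Crane and Dempsey, 2018). Let $\theta_1\ge\theta_2\ge\dots\ge0$, $q=1-\sum_j\theta_j>0$ and $0\le t\le q^2$. The model $\mathcal M(\theta,t)$ has two stages.

- Draw a *base sample* of $2N$ independent gene copies. Each is $A_j$ with probability $\theta_j$. With probability $q$ it is a *new* allele, which appears nowhere else.
- Independently with probability $t/q^2$, turn each individual with two new alleles into a homozygote for a new allele.

These homozygotes are the "loop dust" of Janson (2018). Their number $K$ is binomial with parameters $N$ and $t$. After re-pairing, the base sample has its original law. Given the re-paired base sample and $K$, the $K$ new doubletons occupy uniformly chosen disjoint pairs of its new positions.

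For fixed $N$ there are finitely many samples up to renaming, and our tests ignore names. Convergence of the law of the sample up to renaming therefore implies convergence of the power.

**1. Sufficiency: reduction to a limiting model.** The case $\{F,U\}\subset\mathcal T$ follows from Proposition 2 and Lemma 1. In the other cases, suppose that there are populations $P^{(i)}$ with $n^*(P^{(i)})\le n$ and $N_\phi(P^{(i)})\to\infty$, where $\phi$ is the combined test and $n\ge2$. Lemma 1 forces $d\to0$, and Proposition 2 then gives $\tau\ge c/n$ for large $i$.

Order the alleles by decreasing proportion. Pass to a subsequence along which each proportion converges to a limit $\theta_j$, and $\tau\to t>0$. Fix $J$ and pool the alleles beyond the $J$th. Then:

- Since $d\to0$, the pooled population converges to equilibrium.
- The probability of a homozygote beyond $J$ is $t+o(1)+O(1/J)$.
- The probability that two of $N$ individuals share an allele beyond $J$ is at most $2N^2/J$.

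Letting $J\to\infty$ shows that $t\le q^2$ and that the samples converge to $\mathcal M(\theta,t)$ for every $N$. We show next that $\mathrm{pr}(T^*\ge T)\to0$ as $N\to\infty$ in this model, for $T=L$ and for $T=I_\lambda$ with $\lambda<0$. The limiting power then exceeds $\beta$ at some fixed $N$, which is a contradiction.

We use two consequences of sampling without replacement. First, the empirical law of the two partners of a re-paired new doubleton converges in probability to that of two independent draws from $(\theta_1,\theta_2,\dots;q)$, where $q$ is the probability of a new partner. Second, only $O_p(1)$ new doubletons are paired with themselves, or twice with the same new doubleton. Indeed, there are of order $N$ new positions, so the first event has probability $O(1/N)$ for each doubleton and the second has probability $O(1/N^2)$ for each pair.

**2. Sufficiency: the statistic $L$.** Let $\Lambda$ be the expression for $L$ in (S.5). On a base sample, changing one individual changes $\Lambda$ by at most $\log(2N)$. By the Efron–Stein inequality, its values on the base sample and on the re-paired base sample differ by $o_p(N)$.

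In the observed sample, the new doubletons add $K\log2$. In the re-paired sample, apart from $O_p(1)$ exceptions, a new doubleton adds $\log2$ if both its partners are the same $A_j$, and adds nothing otherwise. Hence
$$
L-L^*=Nt\Big(1-\sum_j\theta_j^2\Big)\log2+o_p(N).
$$
The coefficient of $N$ is positive because $q>0$.

**3. Sufficiency: $I_\lambda$ with $\lambda=-g\in(-1,0)$.** Here $I_\lambda$ is a decreasing function of $W=\sum N_{jk}^{1-g}M_{jk}^g$. We must show that $W^*>W$ with probability tending to one.

Suppose first that $\theta_1>0$. On genotypes without new alleles, $N_{jk}/N$ and $M_{jk}/N$ have the same limit in $\ell^1$. These genotypes contribute $N(1-q)^2+o_p(N)$ to both $W$ and $W^*$. Genotypes with two new copies contribute at most $N(2/N)^g=o(N)$.

A new singleton paired with $A_j$ contributes $\hat\theta_j^g$, so the remaining part of $W$ is $2Nq\sum_j\theta_j^{1+g}+o_p(N)$. In $W^*$, a copy of a new doubleton paired with $A_j$ contributes $\hat\theta_j^g$ if its twin is also paired with $A_j$, and $2^g\hat\theta_j^g$ otherwise. Counting only the gain from $j=1$ gives
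$$
W^*-W\ge2Nt\,\theta_1(1-\theta_1)(2^g-1)\theta_1^g+o_p(N).
$$

If $\theta_1=0$, every allele is new. With $v=1-t+2^gt>1$, direct evaluation gives
$$
W=N(2N)^{-g}\{v+o_p(1)\},\qquad W^*=N(2N)^{-g}\{v^2+o_p(1)\}.
$$
This completes the proof of sufficiency.

**4. Necessity of $F$.** Suppose that $F\notin\mathcal T$, and take Example 1. Since $d\ge q^2$, Lemma 1 bounds $n^*(P)$ uniformly in $R$.

For fixed $N$, as $R\to\infty$, all $s=2N-N_1$ rare copies are singletons with probability tending to one. A pairing is then determined, up to names and order, by the number $y$ of individuals with two rare copies. It has $x=y+(N_1-s)/2$ homozygotes for $A_1$, and
$$
W_\lambda(y)=x^{1+\lambda}M_{11}^{-\lambda}+(s-2y)\hat\theta_1^{-\lambda}+y(2N)^\lambda.\tag{S.6}
$$
The observed sample has $y=0$. By (S.5), the statistics $U$, $L$ and $G^2$ increase with $y$.

For $\lambda\ne0$, the function $W_\lambda(y)/\{\lambda(\lambda+1)\}$ is convex. Its derivative at zero is
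$$
\frac{(1+\lambda)(N_{11}/M_{11})^\lambda-2\hat\theta_1^{-\lambda}+1}{\lambda(\lambda+1)}+\frac{(2N)^\lambda-1}{\lambda(\lambda+1)} .
$$
The second term is positive. The first depends only on $N_{11}/N$, and tends to $1/(\lambda+1)$ as $N_{11}/N\to1$.

Hence there is an $\eta>0$, depending only on $\mathcal T$, such that all the p-values equal $1$ when $N_{11}\ge(1-\eta)N$. By Markov's inequality, the limiting power is at most $2q/\eta$ for every $N$. Choosing $q<\beta\eta/2$ gives $N_\phi(P)\to\infty$ as $R\to\infty$.

**5. Necessity of the second statistic.** Suppose that $\mathcal T\subset\{F\}\cup\{I_\lambda:\lambda\ge0\}$. Let $\kappa$ be the minimum of $1/2$ and the numbers $(1-2^{-\lambda})/2$ for $I_\lambda\in\mathcal T$, $\lambda>0$. Fix $0<q<\kappa/3$ so small that
$$
\alpha/(1-3q/\kappa)<\beta .
$$
In Example 2 with fixed $t>0$, Lemma 1 applied to $U$ bounds $n^*(P)$ uniformly in $R\ge2$. As $R\to\infty$, the samples converge to $\mathcal M(\theta,t)$ with $\theta=(1-q,0,0,\dots)$. It is enough to find a $t>0$ for which the power in this model is below $\beta$ at every $N$.

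If there is none, take $t\to0$ and corresponding sample sizes $N$ with power at least $\beta$. The test has level $\alpha$ on the base sample, so $Nt\ge\beta-\alpha$. Thus $N\to\infty$, while $K=o_p(N)$. Define $s$, $y$ and $x$ as in part 4, with new copies in place of rare ones. Then $s/N\to2q$, and both $y/N$ and $y^*/N$ tend to $q^2$, in probability.

Summing over the three kinds of genotype gives
$$
F^2=NY^2+(s-2y)(1-\hat\theta_1)^2+2y\hat\theta_1^2+y+O(K+1),
$$
and the same formula holds after re-pairing. So $F^2/N=Y^2+q^2(3-2q)+o_p(1)$ in both samples. By Lemma 2, $p_F$ is asymptotically uniform.

Let $B$ be the number of copies of new doubletons that are not paired with $A_1$ after re-pairing. For $\lambda>0$, in the notation of (S.6),
$$
W_\lambda=W_\lambda(y)-K(1-2^{-\lambda})(2N)^\lambda,\qquad W_\lambda^*\ge W_\lambda(y^*)-2B(2N)^\lambda .
$$
To see the inequality, note that a doubleton paired twice with $A_1$ contributes exactly what two singletons would. Each copy counted by $B$ affects at most two individuals, its own and its twin's, and each of these contributes at most $(2N)^\lambda$ to (S.6). The function (S.6) is increasing once $(2N)^\lambda\ge2\hat\theta_1^{-\lambda}$, which holds with probability tending to one.

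For $\lambda=0$, the expression in (S.5) equals $x\log(2x)+K\log2$ in the observed sample. After re-pairing it is at least $x^*\log(2x^*)+2(K-B)\log2$.

In both cases, $I_\lambda^*\ge I_\lambda$ whenever $y^*\ge y$ and $B\le\kappa K$. Given the data and $y^*$, the mean of $B$ is $4Ky^*/s$. This is at most $3qK$ with probability tending to one. Markov's inequality gives
$$
p_{I_\lambda}\ge(1-3q/\kappa)\,\mathrm{pr}^*(y^*\ge y)-o_p(1).
$$
Pooling all new alleles yields an equilibrium sample with two alleles, so $\mathrm{pr}^*(y^*\ge y)$ is a valid p-value. The power of the combined test is therefore at most $\alpha/(1-3q/\kappa)+o(1)$, a contradiction. ∎

## S.6 Proof of Theorem 3

For the upper bound, write $\sum'$ for the operation $(An)^{-1}\sum_i\sum_{e\in\mathcal C(S_i)}$ in Algorithm 1. Put
$$
\mu=\sum{}'\frac{\Delta^2}{w},\qquad \bar h=\sum{}'\frac{\Delta^2}{P+Q},\qquad \Omega=\sum{}'(w-4Q)_+,\qquad V_0^2=\sum{}'\frac{Q^2}{w^2}.
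$$
In parts 1–3, implied constants do not depend on $A$.

**1. The weights.** Let $X$ be binomial with parameters $m$ and $p$, and put $\tilde p=(X+1)/m$. Then
$$
E(p/\tilde p)^2\le2,\qquad E(\tilde p-2p)_+\le2/m .
$$
Both bounds are trivial for $p=0$. Otherwise, the first follows from $E\{(X+1)(X+2)\}^{-1}\le(mp)^{-2}$, and the second from $(X-2mp)_+\le(X-mp)^2/(4mp)$.

The two factors in the weight of a product cell are independent, and each factor ranges over at most $k=9n$ disjoint sets. Since $m\ge n^2$,
$$
EV_0^2\lesssim n^2,\qquad E\Omega\lesssim k/m+k^2/m^2+k^2/n^3\lesssim1/n .
$$
Put $\eta=\min(\alpha,1-\beta)/3$. There is a constant $C_1$, independent of $A$, such that the event $\mathcal E=\{V_0\le C_1n,\ \Omega\le C_1/n\}$ has probability at least $1-\eta$.

**2. The variance.** Condition on the pilot sets and the weights, so that $Z$ has mean $\mu$. For the $i$th pilot set, let $\mu_i=\sum_e\Delta^2/w$ and $V_i^2=\sum_e(P+Q)^2/w^2$.

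The covariance matrix of $\{\hat\Delta_1(e)/\sqrt{w(e)}\}_e$ is dominated by the diagonal matrix with entries $(P+Q)/(mw)$. The $i$th inner sum in $Z$ is the inner product of two independent copies of this vector. Its variance is therefore at most $V_i^2/m^2+2V_i\mu_i/m$.

Let $V^2$ be the average of the $V_i^2$. The inequalities of Minkowski and Cauchy–Schwarz give
$$
\operatorname{sd}(Z)\le V/m+(2V\mu/m)^{1/2}.
$$
As $P+Q=2Q+\Delta$ and $w\ge n^{-3}$, we have $V\le2V_0+n^{3/2}\mu^{1/2}$. On $\mathcal E$, it follows that $V/m\lesssim(\mu+1/n)/A$, and so
$$
\operatorname{sd}(Z)\lesssim(\mu+1/n)/\sqrt A.\tag{S.7}
$$

**3. Level and power.** Put $B=\max(8,8C_1/\gamma)$ and $b=\gamma/(8B)$. Under HWE, $\mu=0$. By (S.7), the rejection probability is at most $\eta+O(1/A)$.

Now let $n^*(P)\le n$. Since $0\le h\le2$, we have $\operatorname{var}\bar h\le2E\,h(S)/(An)$. By Proposition 1, $\bar h\ge\gamma/(2n)$ with probability at least $1-8/(A\gamma)$.

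The cells with $w\le B(P+Q)$ contribute at most $B\mu$ to $\bar h$. In any other cell,
$$
\frac{\Delta^2}{P+Q}\le P+Q<\frac wB\le\frac{2(w-4Q)}B .
$$
Hence $\bar h\le B\mu+2\Omega/B$. On $\mathcal E\cap\{\bar h\ge\gamma/(2n)\}$, this gives $\mu\ge2b/n$. By (S.7), the power is at least $1-\eta-O(1/A)$.

For a large constant $A$, the test thus has level $\alpha$ and price at most $14An^2$.

**4. The lower bound: a family of populations.** We use a random-sign construction in the manner of Paninski (2008). Let $r=2\lfloor n/8\rfloor$ and $\varepsilon=a/\sqrt n$, where $a$ is a large constant and $n$ is large. For a symmetric sign matrix $\sigma$ of order $r/2$, put
$$
z=\begin{pmatrix}\sigma&-\sigma\\-\sigma&\sigma\end{pmatrix},\qquad P^\sigma_{jk}=\frac{1+\varepsilon z_{jk}}{r^2}\quad(1\le j,k\le r).
$$
All these populations have the same uniform $Q$.

To see that $n^*(P^\sigma)\le n$, let $S$ be the set of alleles of the first $\lfloor n/2\rfloor$ individuals. Extend $z$ by zero, and let $z_S=z\,1_{S\times S}$. From the other individuals form $\ell=\lfloor n/4\rfloor$ disjoint couples. Give the couple $(j,k),(j',k')$ the score $z_S(j,k)-z_S(j,k')$. Reject if the average score is at least $2/(\alpha\ell)^{1/2}$.

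This test is anonymous, since it uses only the names of alleles found in both halves of the sample. Given $S$, the scores are independent and bounded by $2$ in absolute value. Under HWE their mean is zero, so the level is $\alpha$.

Under $P^\sigma$ their mean is $\varepsilon|S|^2/r^2$. Each allele is absent from $S$ with probability at most $e^{-2}$, and $\operatorname{var}|S|\le n$. Thus $|S|\ge r/2$ with probability tending to one, uniformly in $\sigma$. By Chebyshev's inequality, the power is at least $\beta$ for a large constant $a$ and all large $n$.

**5. The lower bound: no omnibus test serves the whole family.** Suppose that $\Pi_\phi(n)\le cn^2$ with $c\le1$. By the pigeonhole principle, there is a single $N\le cn^2$ at which $\phi$ has power at least $\beta$ for a fraction $\pi\ge n^{-2}$ of the matrices $\sigma$. Let $f$ be the indicator of this set. Let $\chi^2$ be the divergence of the corresponding uniform mixture of sample laws from $Q^{\otimes N}$. Their total variation distance is at least $\beta-\alpha$, so $\chi^2\ge4(\beta-\alpha)^2$.

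Index the entries of $\sigma$ on and above the diagonal by $i$. Put $t_i=4N\varepsilon^2/r^2$ on the diagonal and $t_i=\rho=8N\varepsilon^2/r^2$ off it, so that $\rho=O(1/n)$. For independent uniform $\sigma,\sigma'$,
$$
\begin{aligned}
1+\chi^2&=\pi^{-2}E\,f(\sigma)f(\sigma')\{1+\varepsilon^2\langle z,z'\rangle/r^2\}^N\\
&\le\pi^{-2}E\,f(\sigma)f(\sigma')\prod_i\cosh t_i\,(1+\sigma_i\sigma_i'\tanh t_i)\\
&\le\pi^{-2}\exp(4N^2\varepsilon^4/r^2)\sum_J\rho^{|J|}\hat f(J)^2,
\end{aligned}
$$
where $\hat f(J)=E\,f(\sigma)\prod_{i\in J}\sigma_i$.

The hypercontractive inequality of Bonami (1970) states that $\sum_J\rho^{|J|}\hat f(J)^2\le(E|f|^{1+\rho})^{2/(1+\rho)}$ for $0\le\rho\le1$. Here the right side is $\pi^{2/(1+\rho)}$. Consequently
$$
1+\chi^2\le\pi^{-2\rho}\exp(4N^2\varepsilon^4/r^2)\le\{1+o(1)\}\exp(64a^4c^2).
$$
For a small constant $c$ and all large $n$, this contradicts $\chi^2\ge4(\beta-\alpha)^2$. ∎

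Finally, suppose that the benchmark need not be anonymous. Take $\varepsilon=1/2$ and let $r\to\infty$. The test in part 4, with $z$ in place of $z_S$, detects each $P^\sigma$ from a bounded sample. If an omnibus test also did so, part 5 would apply with $N$ bounded and $\pi$ bounded below, and would give $\chi^2\to0$, a contradiction. This proves the remark in Section 3.2.
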